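# Local certificates for the theta function of random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upper bound on the Lovász theta function is certified by the largest eigenvalue of a matrix in which some entries are dictated by the graph and the others are free. For $G_{n,1/2}$, writing $-1$ in every free entry certifies $(2+o(1))\sqrt n$, while the optimum is now known to be $(1+o(1))\sqrt n$. We ask how much of the graph a free entry needs to see.

Suppose that each free entry is computed by its own algorithm, which makes $q$ adaptive adjacency queries and is otherwise unrestricted. We prove that the best leading constant attainable with high probability is $2$ when $q=o(n)$, and is a single algebraic number $1.447\ldots$ throughout the range $2n\le q=o(n^2)$. The latter value is attained by comparing the neighborhoods of the two endpoints. Both thresholds are tight: for every fixed $\beta>0$, one can beat $2$ with $\beta n$ queries and $1.447\ldots$ with $\beta n^2$ queries. If one minimizes the spectral radius instead, the constant stays at $2$ for all $q=o(n^2)$. We prove the corresponding results for $G_{n,p}$ for every fixed $p\in(0,1)$.

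## 1 Introduction

The theta function of Lovász [Lov79] is the optimum of a semidefinite program, so every feasible matrix certifies a bound on it. For random graphs, the classical certificate is read off the graph one entry at a time. In the asymptotically optimal certificate found recently, the entries are computed from the whole graph. This paper determines what can be achieved when each entry sees a vanishing fraction of the graph.

Throughout, $p\in(0,1)$ is fixed, $G\sim G_{n,p}$, and $\sigma=\sqrt{p/(1-p)}$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

### 1.1 Background on the theta function

As in [FG25], we work with $\bar\vartheta(G)=\vartheta(\bar G)$. The eigenvalues of a symmetric matrix are denoted $\lambda_1\ge\dots\ge\lambda_n$.

**Definition 1.1.** Let $\mathcal M_G$ be the set of real symmetric $n\times n$ matrices that equal $1$ on the diagonal and on the edges of $G$. The remaining entries are called *free*. Then $\bar\vartheta(G)=\min_{M\in\mathcal M_G}\lambda_1(M)$.

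Let $A$ have entries $1/\sigma$ on edges, $-\sigma$ on non-edges, and $0$ on the diagonal. Its off-diagonal entries have mean $0$ and variance $1$. The matrix $I+\sigma A$ lies in $\mathcal M_G$ and gives the bound $\bar\vartheta(G)\le(2+o(1))\sigma\sqrt n$ of Juhász [Juh82].

For $p=1/2$, Feige and Grinberg [FG25] showed that independent, identically distributed free entries with a finite fifth moment cannot improve the constant $2$. They therefore built the free entries from the full eigendecomposition of $A$. They conjectured that their construction achieves $1.55$, and observed about $1.45$ in experiments with a recursive version. Potechin and Xu [PX26] later proved that the optimal constant is $1$.

So the free entries must depend on the graph. How far does this dependence have to reach?

### 1.2 Local rules for the free entries

**Definition 1.2.** A *$q$-query rule* assigns to every pair $\{i,j\}$ a decision tree of depth at most $q=q(n)$. Each internal node asks whether some pair of vertices is an edge, and each leaf holds a real number. The *output* of the rule is the matrix $M\in\mathcal M_G$ in which every free entry is the value returned by its tree. The trees may be drawn from any joint distribution that is independent of $G$.

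We assume no symmetry, no bound on running time, and no bound on the values returned.

One such rule is the following. Define the *overlap* of $i\ne j$ by $C_{ij}=n^{-1/2}\sum_l A_{il}A_{lj}$, and put $C_{ii}=0$. For real $\tau$, the *overlap rule* outputs
$$M_\tau=I+\sigma\,(A-\tau C+\sigma\tau\,A\circ C),$$
where $\circ$ is the entrywise product. This matrix is in $\mathcal M_G$ because $\sigma A_{ij}=1$ on edges, and each entry takes at most $2n$ queries.

For $p=1/2$ the free entries of $M_\tau$ are $-1-2\tau C_{ij}$. Here $\sqrt n\,C_{ij}$ is the number of other vertices adjacent to both or neither of $i,j$, minus the number adjacent to exactly one.

Define
$$h(u)=1-u+u^2+\frac{\sigma^2u^2}{1-u},\qquad c_p=\min_{0<u<1}\frac{2\sqrt{h(u)}}{1+u}.$$
The function being minimized has value $2$ and negative slope at $u=0$, and tends to infinity as $u\to1$. Hence $c_p<2$, and the minimum is attained at some $u_p$. Put $\tau_p=u_p/\big((1+u_p)\sqrt{h(u_p)}\big)$. For $p=1/2$, the number $1-u_p$ is the real root of $4v^3-2v^2+3v-2$, which gives $c_{1/2}\approx1.447$ and $\tau_{1/2}\approx0.279$.

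**Theorem 1.1.** *Fix $p\in(0,1)$ and $\varepsilon,\beta>0$. There is $\delta=\delta(p,\beta)>0$ for which the following hold.*

1. *For every $o(n)$-query rule, $\lambda_1(M)\ge(2-\varepsilon)\sigma\sqrt n$ with high probability.*
2. *For every $o(n^2)$-query rule, $\lambda_1(M)\ge(c_p-\varepsilon)\sigma\sqrt n$ with high probability.*
3. *The overlap rule satisfies $\lambda_1(M_{\tau_p})\le(c_p+\varepsilon)\sigma\sqrt n$ with high probability.*
4. *Some $\beta n$-query rule has $\lambda_1(M)\le(2-\delta)\sigma\sqrt n$, and some $\beta n^2$-query rule has $\lambda_1(M)\le(c_p-\delta)\sigma\sqrt n$, with high probability.*

Thus, once an entry has read its own two rows, nothing it can learn from $n^{1.99}$ further queries improves the constant. The next improvement comes exactly when it can read a constant fraction of the graph.

### 1.3 A related problem: the spectral radius

Feige and Grinberg also minimize $\rho(M)=\max[\lambda_1(M),-\lambda_n(M)]$ over $\mathcal M_G$. For $p=1/2$ they propose a construction with conjectured value at most $1.75\sqrt n$. For this objective, local rules gain nothing over $I+\sigma A$.

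**Theorem 1.2.** *Fix $p\in(0,1)$ and $\varepsilon,\beta>0$. For every $o(n^2)$-query rule, $\rho(M)\ge(2-\varepsilon)\sigma\sqrt n$ with high probability. For some $\delta=\delta(p,\beta)>0$, there is a $\beta n^2$-query rule with $\rho(M)\le(2-\delta)\sigma\sqrt n$ with high probability.*

### 1.4 Related work

The closest earlier lower bound is the result of [FG25] on independent free entries, which is a special case of $q=0$. We know of no earlier lower bound for rules that query the graph.

The closest upper bounds are those of [PX26], for $p=1/2$. That paper proves sharp norm bounds and a form of freeness for a large family of graph matrices, and relates paths to Chebyshev polynomials. The pairing of $C$ with $A\circ C$ appears there as an example of a feasible direction, and the paper also reports preliminary constructions that improve on $2$. We do not claim this direction as new, and for $p=1/2$ our estimate for the overlap rule could presumably be derived from their bounds. Our main contribution is that this rule is optimal among all $o(n^2)$-query rules, together with the location of the two thresholds.

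Fan and Montanari [FM17] study how well local algorithms solve a semidefinite program on sparse random graphs, where locality means bounded radius. A dense random graph has diameter two, so we count queries instead, as in local computation algorithms [RTVX11]. Query-limited search for cliques in $G_{n,1/2}$ was studied in [FGNRT20].

Several of our tools adapt known ideas.

- Creation operators acting on polynomials are used to bound norms of random matrices in [BKNPW26]. Our operators create an entire cycle at once.
- The completion of squares in Proposition D.1 is in the spirit of Lehner [Leh99].
- Lemma C.1 uses the compressibility of approximate inner products (see [AK17]), implemented with random hyperplanes [GW95].
- Lemma C.2 is a relative of the decision tree inequalities of [OS07, SS10].

### 1.5 Relevant background in free probability

We refer to [NS06] for the following. The full Fock space on a finite alphabet has an orthonormal basis $[w]$ indexed by words, including the empty word $\emptyset$. Put $\ell_a[w]=[aw]$ and $\varphi(y)=\langle y[\emptyset],[\emptyset]\rangle$. The operators $\ell_a+\ell_a^*$ are *free standard semicircular elements*, and we denote each by its letter. Their joint distribution is invariant under orthogonal changes of variables. The state $\varphi$ is a faithful trace on the $C^*$-algebra they generate. In particular, the spectrum of a self-adjoint $y$ in this algebra is the support of its distribution. We write $\operatorname{top}(y)$ for the maximum of the spectrum.

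Let $U_0=1$, $U_1(x)=x$ and $U_{k+1}=xU_k-U_{k-1}$. These polynomials are an orthonormal basis for the semicircle law on $[-2,2]$, and on that interval
$$\sum_{k\ge0}\xi^kU_k(x)=(1-\xi x+\xi^2)^{-1}\qquad(|\xi|<1).\tag{1}$$
If $x,x'$ are real linear combinations of the letters, each of variance one, then
$$\varphi\big(U_j(x)U_k(x')\big)=\delta_{jk}\,\varphi(xx')^k.\tag{2}$$

We use two further known results. The first follows from Biane's description of free convolution with a semicircle law [Bia97].

**Fact 1.** *If $y$ is bounded, self-adjoint and free from a standard semicircular $s$, then for real $t$,*
$$\operatorname{top}(y+ts)=\inf_{\omega>\operatorname{top}(y)}\Big(\omega+t^2\varphi\big((\omega-y)^{-1}\big)\Big).$$

The second is the universal property of the Toeplitz–Cuntz algebra [Cun77, Pim97].

**Fact 2.** *If operators $L_a$ on a Hilbert space satisfy $L_a^*L_b=\delta_{ab}I$, then $\ell_a\mapsto L_a$ extends to a unital $*$-homomorphism on the $C^*$-algebra generated by the $\ell_a$.*

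### 1.6 Our approach

Let $x,s$ be free standard semicircular elements, and put
$$y_\tau=x-\tau(x^2-1),\qquad z_\tau=y_\tau+\sigma\tau s,\qquad\Lambda(\tau)=\operatorname{top}(z_\tau).$$
This is the model that the free convolution heuristic of [FG25] suggests for $M_\tau/(\sigma\sqrt n)$. The function $\Lambda$ is convex, $\Lambda(0)=2$, and $\operatorname{top}(-z_\tau)=\Lambda(-\tau)$. Lemma A.1 shows that $\min_\tau\Lambda(\tau)=\Lambda(\tau_p)=c_p$.

Our main technical result compares an arbitrary local rule with the overlap rules at both ends of the spectrum simultaneously.

**Theorem 1.3.** *Fix $p\in(0,1)$.*

1. *Fix $K,\varepsilon>0$ and an $o(n^2)$-query rule. With high probability, either $\lambda_1(M)>K\sqrt n$, or there is a real $\tau$, which may be random, such that*
$$\frac{\lambda_1(M)}{\sigma\sqrt n}\ge\Lambda(\tau)-\varepsilon\qquad\text{and}\qquad-\frac{\lambda_n(M)}{\sigma\sqrt n}\ge\Lambda(-\tau)-\varepsilon.$$
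*For an $o(n)$-query rule, one may take $\tau=0$.*
2. *For every fixed $\tau$, the largest and smallest eigenvalues of $M_\tau/(\sigma\sqrt n)$ converge in probability to $\Lambda(\tau)$ and $-\Lambda(-\tau)$.*

Taking $K=3\sigma$ gives parts 1–3 of Theorem 1.1. It also gives the lower bound in Theorem 1.2, because convexity implies $\Lambda(\tau)+\Lambda(-\tau)\ge4$.

The proof of Theorem 1.3(1) has four steps.

1. We test $M$ against positive semidefinite polynomials in $X=A/\sqrt n$ and $S=(A\circ C)/\sqrt n$. Up to a small error, an entry of such a polynomial is a combination of signed counts of chains of edges and triangles (Appendix B).
2. A rule might exploit tiny correlations by returning huge values. We show that every good certificate has entries bounded on average in $L^{3/2}$ (Appendix C.1).
3. A tree of depth $o(n^2)$ can correlate with only three of the counts, namely $A_{ij}$, $C_{ij}$ and $A_{ij}C_{ij}$ (Appendix C.2).
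4. The constraint $M\in\mathcal M_G$ ties these three correlations together. As a result, $M/(\sigma\sqrt n)$ responds to every test like $az_\tau$ for some $a\ge1$ (Appendix C.3).

Appendix D proves the upper bounds.

### 1.7 Discussion

We do not determine the best constant for $q=\beta n$ with $0<\beta<2$, or for $q=\beta n^2$ with $0<\beta<1/2$. In particular, we do not know whether certifying $(1+o(1))\sqrt n$ in $G_{n,1/2}$ requires trees that read almost all pairs. Our bounds concern the information available to a single entry. They are not lower bounds on running time.

## A The constant $c_p$

**Lemma A.1.** *We have $\min_\tau\Lambda(\tau)=\Lambda(\tau_p)=c_p$. For $y=y_{\tau_p}$ and $t=\sigma\tau_p$, the infimum in Fact 1 is attained.*

*Proof.* Let $\tau\ne0$ and $\omega>\operatorname{top}(y_\tau)$. The quadratic $\omega-y_\tau=\tau x^2-x+\omega-\tau$ has no root in $[-2,2]$. Its roots can therefore be written as $\xi_a+1/\xi_a$ with $0<|\xi_a|<1$, for $a=1,2$. The numbers $u=\xi_1\xi_2$ and $b=\xi_1+\xi_2$ are real. Comparing coefficients gives
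$$\tau=\frac{u}{b(1+u)},\qquad\omega=\frac{1-u+u^2+b^2}{b(1+u)}.\tag{3}$$
By (1), $(\xi_a+1/\xi_a-x)^{-1}=\sum_k\xi_a^{k+1}U_k(x)$. Orthonormality then yields
$$\varphi\big((\omega-y_\tau)^{-1}\big)=\frac{u}{\tau(1-u)}=\frac{b(1+u)}{1-u}.\tag{4}$$
In particular $b>0$, and
$$\omega+\sigma^2\tau^2\varphi\big((\omega-y_\tau)^{-1}\big)=\frac{b^2+h(u)}{b(1+u)}\ge\frac{2\sqrt{h(u)}}{1+u}.\tag{5}$$
The right side is at least $c_p$ when $u>0$, and exceeds $2$ when $u<0$. Together with Fact 1 and $\Lambda(0)=2$, this gives $\Lambda\ge c_p$.

Conversely, take $u=u_p$ and $b=\sqrt{h(u_p)}$. Since $c_p<2$ we have $0<b<1+u$, so both roots of $\xi^2-b\xi+u$ lie in the open unit disc. Define $\tau=\tau_p$ and $\omega$ by (3). Then $\omega-y_\tau$ has no root in $[-2,2]$, and (4) shows that it is positive there. Both sides of (5) now equal $c_p$. ∎

## B Paths and cycles as creation operators

### B.1 The operators

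For a set $T$ of pairs, let $\chi_T=\prod_{ij\in T}A_{ij}$. These *characters* are an orthonormal basis for the functions of $G$, and $\chi_T$ has degree $|T|$. Since $A_{ij}^2=1+\kappa A_{ij}$ with $\kappa=1/\sigma-\sigma$,
$$\chi_\gamma\chi_T=\sum_{D\subseteq\gamma\cap T}\kappa^{|D|}\chi_{(\gamma\triangle T)\cup D}.\tag{6}$$
We also use *hypercontractivity* [OD14, Chapter 10]: for fixed $p$, fixed $r\ge2$ and $F$ of bounded degree, $\|F\|_r=O(\|F\|_2)$.

Let $\mathcal H_n$ be the space of $\mathbb C^n$-valued functions of $G$, with norm $(\mathbb E|f|^2)^{1/2}$. It has the orthonormal basis $|j,T\rangle=\chi_Te_j$. A matrix that depends on $G$ acts on $\mathcal H_n$ by multiplication. For two sequences of operators, the symbol $\approx$ means that for every constant $c$, their difference has norm $o(1)$ on the vectors of degree at most $c\log^2n$.

Fix an integer $m\ge2$, and split $[n]$ into $m$ parts whose sizes differ by at most one. A subgraph of $K_n$ is *internal* if it lies within one part. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each part, and let $J$ be the all-ones matrix.

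We identify subgraphs of $K_n$ with their edge sets, and consider the following families $\Gamma$. In each row, $v$ is the number of vertices of a member, and $\Pi_\Gamma\le\Pi$ is a projection.

| Family $\Gamma$ | $v$ | $d$ | $\Pi_\Gamma$ |
|---|---|---|---|
| all edges | $2$ | $n$ | $0$ |
| internal edges | $2$ | $n/m$ | $0$ |
| non-internal edges | $2$ | $n-n/m$ | $0$ |
| all triangles | $3$ | $n^2$ | $J/n$ |
| internal cycles of a fixed length $v\ge3$ | $v$ | $(n/m)^{v-1}$ | $\Pi$ |

For each vertex $j$, there are $(1+O(1/n))d$ pairs $(i,\gamma)$ with $ij\in\gamma\in\Gamma$. Define a symmetric matrix $B_\Gamma$ and an operator $L_\Gamma$ by
$$(B_\Gamma)_{ij}=d^{-1/2}\sum_{\gamma:\ ij\in\gamma\in\Gamma}\chi_\gamma,\qquad L_\Gamma|j,T\rangle=d^{-1/2}\sum_{\substack{(i,\gamma):\ ij\in\gamma\in\Gamma\\ \gamma\cap T=\emptyset}}|i,T\cup\gamma\rangle.$$
The family of all edges gives $B_\Gamma=X$, and the family of all triangles gives $B_\Gamma=S$.

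For fixed $k\ge2$, let $W$ be the matrix with zero diagonal and $W_{ij}=(n/m)^{-k/2}\sum_\gamma\chi_\gamma$, summed over internal simple paths with $k$ edges from $i$ to $j$. Then $A\circ W=B_\Gamma$ for the family of internal $(k+1)$-cycles.

**Lemma B.1.** *For the families above:*

1. *$B_\Gamma\approx L_\Gamma+L_\Gamma^*$.*
2. *$W\approx\sum_{a=0}^kL^{k-a}(L^*)^a$, where $L$ is the operator of the internal edges.*
3. *$L_\Gamma^*L_\Gamma\approx I+\Pi_\Gamma$, and $L_\Gamma^*L_{\Gamma'}\approx0$ if $\Gamma$ and $\Gamma'$ have no common member.*
4. *$\Pi L_\Gamma\approx0$.*

*Proof.* Each operator is a sum of weighted *moves* between basis vectors. We use the Schur test. Suppose that a set of moves has weights at most $\alpha$ in absolute value, that at most $f$ of them start at any basis vector, and that at most $b$ end at any basis vector. Then their sum has norm at most $\alpha\sqrt{fb}$. All sets $T$ below have size $O(\log^2n)$, and $\tilde O$ hides powers of $\log n$.

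*Parts 1 and 2.* Expand $B_\Gamma$ and $W$ using (6). A move from $|j,T\rangle$ to $|i,T'\rangle$ uses an edge, cycle or path $\gamma$ on $v$ vertices, and has weight $O(n^{-(v-1)/2})$. Each edge of $\gamma$ lies in $T$, in $T'$, or in both. Recording these alternatives along $\gamma$ divides the moves into $O(1)$ types.

Call a vertex of $\gamma$ *old* if it equals $j$ or meets $\gamma\cap T$. Call it *new* if it equals $i$ or meets $\gamma\cap T'$. Every vertex is old or new. An old vertex has $\tilde O(1)$ possible positions given the start of the move, and a new vertex has $\tilde O(1)$ given the end. If two vertices are both old and new, then $fb=\tilde O(n^{v-2})$, and the type contributes norm $\tilde O(n^{-1/2})$.

For $B_\Gamma$, the moves with $\gamma\cap T=\emptyset$ form $L_\Gamma$, and those with $\gamma\cap T'=\emptyset$ form $L_\Gamma^*$. In any other type, either an edge of $\gamma$ lies in both $T$ and $T'$, or $\gamma$ is a cycle whose edges are split into two nonempty classes. In both cases two vertices are old and new. This proves part 1.

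For $W$, write the path as $j=i_0,\dots,i_k=i$. A type with at most one vertex that is both old and new removes the first $a$ edges and adds the last $k-a$, for some $a$. These are exactly the moves of $L^{k-a}(L^*)^a$ whose walk repeats no vertex.

The moves of $L^{k-a}(L^*)^a$ satisfy $f=\tilde O(n^{k-a})$ and $b=\tilde O(n^a)$. A coincidence $i_r=i_t$ with $r<t$ saves a factor $n$ in $f$ if $t>a$, and in $b$ if $t\le a$. So walks with a repeated vertex are negligible, which proves part 2.

*Part 3.* A move of $L_\Gamma^*L_{\Gamma'}$ has the form
$$|l,T\rangle\to|j,T\sqcup\gamma'\rangle=|j,T'\sqcup\gamma\rangle\to|i,T'\rangle,\qquad lj\in\gamma'\in\Gamma',\quad ij\in\gamma\in\Gamma.$$
Its weight is $O(n^{-(v+v'-2)/2})$, and we have $f=\tilde O(n^{v'-1})$ and $b=\tilde O(n^{v-1})$.

Suppose that $\gamma\not\subseteq\gamma'$. Then some vertex of $\gamma'$ other than $l$ meets $T$. Indeed, if $\gamma\cap\gamma'=\emptyset$, then $j$ is such a vertex. Otherwise $\gamma$ is a cycle, and at least two vertices meet both $\gamma\cap\gamma'$ and $\gamma\setminus\gamma'\subseteq T$. This saves a factor $n$ in $f$. Symmetrically, $\gamma'\not\subseteq\gamma$ saves a factor $n$ in $b$. Hence only the moves with $\gamma=\gamma'$ matter, and there are none if the families are disjoint.

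When $\Gamma=\Gamma'$, these moves leave $T$ unchanged. Dropping the requirement $\gamma\cap T=\emptyset$ adds moves with $f,b=\tilde O(n^{v-2})$, which are negligible. What remains is multiplication by the deterministic matrix with $(i,l)$ entry
$$d^{-1}\,\#\{(j,\gamma):\ ij,\,lj\in\gamma\in\Gamma\}.$$
Its diagonal entries are $1+O(1/n)$. Its off-diagonal entries are $0$ for edges and $(n-2)/n^2$ for all triangles. For internal cycles they are $m/n+O(n^{-2})$ within a part and $0$ between parts. In each case the matrix is within $O(1/n)$ of $I+\Pi_\Gamma$ in norm.

*Part 4.* By part 3, $L_\Gamma$ has norm $O(1)$ on the vectors under consideration. In any image vector, the coefficient of $\chi_T$ is a vector of $\mathbb C^n$ supported on the vertices that meet $T$. On such a vector, $\Pi$ shrinks the norm by a factor $\tilde O(n^{-1/2})$. ∎

### B.2 Entries of polynomials in $X$ and $S$

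For a nonempty word $w=a_1\cdots a_r$ in the letters $x,s$, define the *chain* $H_w$ as follows. Start with a path $v_0,\dots,v_r$. Whenever $a_t=s$, add a new vertex adjacent to $v_{t-1}$ and $v_t$. The *roots* are $v_0$ and $v_r$, and $\mu=\mu(w)$ is the number of other vertices.

For $i\ne j$, put
$$F_w(i,j)=n^{-\mu/2}\sum_\nu\chi_{\nu(H_w)},$$
summed over injections $\nu:V(H_w)\to[n]$ with $\nu(v_0)=i$ and $\nu(v_r)=j$. Each character occurs $O(1)$ times, so $\|F_w(i,j)\|_2=O(1)$. We have
$$F_x(i,j)=A_{ij},\qquad F_{xx}(i,j)=C_{ij},\qquad F_s(i,j)=A_{ij}C_{ij}.$$
We call all other nonempty words *long*. For a long word, deleting the roots of $H_w$ leaves a connected graph on at least two vertices.

Write $\operatorname{tr}=\frac1n\operatorname{Tr}$.

**Lemma B.2.** *Let $P$ be a fixed real polynomial in two noncommuting variables, and write $P(x,s)[\emptyset]=\sum_wP_w[w]$. Then $\operatorname{tr}P(X,S)\to\varphi(P(x,s))$ in probability, and uniformly over $i\neq j$,*
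$$\Big\|\sqrt n\,P(X,S)_{ij}-\sum_{w\ne\emptyset}P_wF_w(i,j)\Big\|_2\to0.$$

*Proof.* Let $L_x$ and $L_s$ be the operators of all edges and all triangles. Put $f_w=L_{a_1}\cdots L_{a_r}|j,\emptyset\rangle$. Then $L_a^*f_\emptyset=0$. Also $\|\Pi f_w\|\to0$ for every $w$, directly for the empty word and by Lemma B.1(4) for the others.

Lemma B.1(3) therefore gives $L_a^*f_{bw}=\delta_{ab}f_w+o(1)$. So, up to $o(1)$, the operators $L_a,L_a^*$ act on the vectors $f_w$ as $\ell_a,\ell_a^*$ act on the vectors $[w]$. By Lemma B.1(1),
$$P(X,S)e_j=\sum_wP_wf_w+o(1)\quad\text{in }\mathcal H_n.$$
By symmetry, the coordinates $i\ne j$ of the error all have the same norm. Each therefore has norm $o(n^{-1/2})$.

For $w\ne\emptyset$, coordinate $i$ of $f_w$ is $n^{-(\mu+1)/2}\sum_\nu\chi_{\nu(H_w)}$. Now $\nu$ ranges over all maps that send the roots to $i,j$ and send the edges of $H_w$ to distinct edges of $K_n$. There are $O(n^{\mu'})$ maps whose image has $\mu'$ vertices outside $\{i,j\}$, and each character arises $O(1)$ times. These maps contribute norm $O(n^{(\mu'-\mu-1)/2})$.

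For $i\ne j$, only injections have $\mu'=\mu$, which proves the second claim. For $i=j$, the whole coordinate has norm $O(n^{-1/2})$. Hence $P(X,S)_{jj}\to P_\emptyset=\varphi(P(x,s))$ in $L^2$, and averaging over $j$ proves the first claim. ∎

## C Lower bounds for local rules

### C.1 A good certificate has few large entries

**Lemma C.1.** *For every $K>0$ there is $K'=K'(K,p)$ such that, with high probability, every $M\in\mathcal M_G$ with $\lambda_1(M)\le K\sqrt n$ satisfies $\sum_{i\ne j}|M_{ij}|^{3/2}\le K'n^2$.*

*Proof.* Put $\lambda=K\sqrt n$. For each power of two $t\in[4,\lambda]$, let $d=\lceil256\lambda^2t^{-2}\ln t\rceil$. For $b=(b_1,\dots,b_n)$ with $b_i\in\{\pm1\}^d$, let $D(b)$ be the set of pairs with $|\langle b_i,b_j\rangle|/d\ge t/(2\lambda)$.

By the Chernoff bound, a fixed set $D$ of pairs contains fewer than $p|D|/2$ edges of $G$ with probability at most $e^{-p|D|/8}$. There are $2^{nd}$ choices of $b$ and $O(\log n)$ choices of $t$. So with high probability, for all of them,
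$$|D(b)|\le\max\Big\{\frac{8nd}{p},\ \frac2p\,|D(b)\cap E(G)|\Big\}.\tag{7}$$

Fix such a graph, a matrix $M$ as in the statement, and a value of $t$. The matrix $((\lambda+1)I-M)/\lambda$ is the Gram matrix of unit vectors $v_i$ with $\langle v_i,v_j\rangle=-M_{ij}/\lambda$ for $i\ne j$. Let $b_i$ list the signs of the inner products of $v_i$ with $d$ independent standard Gaussian vectors. The mean of $\langle b_i,b_j\rangle/d$ is $\frac2\pi\arcsin\langle v_i,v_j\rangle$. Its absolute value lies between $\frac2\pi|M_{ij}|/\lambda$ and $|M_{ij}|/\lambda$.

By Hoeffding's inequality, a deviation of at least $t/(8\lambda)$ from this mean has probability at most $2t^{-2}$. Choose $b$ for which at most $n^2/t^2$ pairs deviate this much. Among the other pairs, no edge of $G$ is in $D(b)$, and every pair with $|M_{ij}|\ge t$ is in $D(b)$.

By (7), the number of pairs with $|M_{ij}|\ge t$ is therefore $O(n^2t^{-2}\ln t)$. Multiply by $(2t)^{3/2}$ and sum over $t$. The entries smaller than $4$ in absolute value contribute a further $O(n^2)$. ∎

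### C.2 What a decision tree can predict

For a set $V_0$ of four vertices, let $D_1$ be the set of pairs contained in $V_0$, and $D_2$ the set of pairs that meet $V_0$. Conditioning on $D_r$ means conditioning on which of its pairs are edges.

**Lemma C.2.** *Let $F$ be a real function of $G$ of bounded degree with $\|F\|_2=O(1)$, invariant under the permutations that fix $V_0$ pointwise. Let $\psi$ be computed by a decision tree of depth $q=o(n^2)$, with $|\psi|\le1$. Then for $r\in\{1,2\}$,*
$$|\mathbb E[\psi F]|\le\|\mathbb E[F\mid D_r]\|_2+O\big((q/n^r)^{1/4}\big).$$

*Proof.* For a pair $e$, write $F=F_0+A_e\,\partial_eF$, where $F_0$ and $\partial_eF$ do not depend on $A_e$. Expanding in characters gives $\sum_e\|\partial_eF\|_2^2\le\deg(F)\|F\|_2^2=O(1)$.

Each $e\notin D_r$ has an orbit of size $\Omega(n^r)$, so $\|\partial_eF\|_2^2=O(n^{-r})$. By hypercontractivity,
$$\sum_{e\notin D_r}\mathbb E(\partial_eF)^4=O(n^{-r}).$$

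Reveal $D_r$ and then run the tree. Let $e_1,\dots,e_q$ be its distinct queries outside $D_r$, padded with further pairs if necessary. Let $\mathcal F_t$ be the information available after the first $t$ of them. Since $e_t$ is determined by $\mathcal F_{t-1}$ and the unrevealed pairs remain independent,
$$\mathbb E[F\mid\mathcal F_t]-\mathbb E[F\mid\mathcal F_{t-1}]=A_{e_t}\,\mathbb E[\partial_{e_t}F\mid\mathcal F_{t-1}].$$
These increments are orthogonal. The inequalities of Jensen and Cauchy–Schwarz give
$$\big\|\mathbb E[F\mid\mathcal F_q]-\mathbb E[F\mid D_r]\big\|_2^2\le\mathbb E\sum_{t\le q}(\partial_{e_t}F)^2\le\Big(q\sum_{e\notin D_r}\mathbb E(\partial_eF)^4\Big)^{1/2}=O\big(\sqrt{q/n^r}\big).$$
Finally, $\psi$ is determined by $\mathcal F_q$, so $|\mathbb E[\psi F]|\le\|\mathbb E[F\mid\mathcal F_q]\|_2$. ∎

**Lemma C.3.** *Let each $\psi_{ij}\in[-1,1]$ be computed with $q$ queries, and fix a nonempty word $w$. Suppose that $q=o(n)$ and $w\ne x$, or that $q=o(n^2)$ and $w$ is long. Then*
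$$n^{-2}\sum_{i\ne j}\psi_{ij}F_w(i,j)\to0\quad\text{in }L^2.$$

*Proof.* Expand the second moment. The terms in which $\{i,j\}$ meets $\{i',j'\}$ contribute $O(1/n)$.

For the other terms, apply Lemma C.2 with $V_0=\{i,j,i',j'\}$, $\psi=\psi_{ij}\psi_{i'j'}$ and $F=F_w(i,j)F_w(i',j')$. Here $\psi$ takes $2q$ queries, and $\|F\|_2=O(1)$ by hypercontractivity. Take $r=1$ in the first case and $r=2$ in the second. It suffices to show that $\|\mathbb E[F\mid D_r]\|_2=O(n^{-1/2})$.

In both factors of $F$, discard the injections that send a non-root vertex into $V_0$. This changes each factor by $O(n^{-1/2})$ in $L^2$, hence also in $L^4$. So it changes $F$ by $O(n^{-1/2})$ in $L^2$. Consider a remaining term $n^{-\mu}\chi_{\nu(H_w)}\chi_{\nu'(H_w)}$.

Suppose that $r=1$. As $w\ne x$, the set $\nu(H_w)$ contains a pair joining $i$ to a vertex outside $V_0$. This pair is not in $\nu'(H_w)$, so the conditional expectation of the term is $0$.

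Suppose that $r=2$. The term survives only if $\nu(H_w)$ and $\nu'(H_w)$ have the same pairs outside $D_2$. As $w$ is long, this forces $\nu$ and $\nu'$ to use the same set of non-root vertices. Thus $O(n^\mu)$ terms survive.

The pairs in $D_2$ used by $\nu$ and by $\nu'$ are distinct, so each surviving term becomes $n^{-\mu}$ times a character. This character determines $\nu(v_1)$ up to $O(1)$ choices, and hence arises $O(n^{\mu-1})$ times. The squared norm of the sum is $O(n^{-2\mu}\cdot n^\mu\cdot n^{\mu-1})=O(1/n)$. ∎

### C.3 Proof of Theorem 1.3(1)

We may assume that the rule is deterministic, since a counterexample would remain one for a suitable fixing of its randomness for each $n$. We may also assume that $\varepsilon<c_p$.

Let $\mathcal G$ be the event that $\lambda_1(M)\le K\sqrt n$ and the conclusion of Lemma C.1 holds. We work on $\mathcal G$. In this proof, $o(1)$ denotes a quantity whose product with the indicator of $\mathcal G$ tends to $0$ in probability. Put
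$$N=\frac{M-I}{\sigma\sqrt n},\qquad\alpha_w=\frac1{\sigma n^2}\sum_{i\ne j}M_{ij}F_w(i,j).$$

**Expansion of the tests.** On $\mathcal G$, Hölder's inequality bounds $|n^{-2}\sum_{i\ne j}M_{ij}Z_{ij}|$ by a constant times $(n^{-2}\sum_{i\ne j}|Z_{ij}|^3)^{1/3}$, for every array $Z$. With hypercontractivity, this shows that each $\alpha_w$ is bounded in probability on $\mathcal G$. Applied to the error in Lemma B.2, it shows that for every fixed $P$,
$$\operatorname{tr}\big(NP(X,S)\big)=\sum_{w\ne\emptyset}P_w\alpha_w+o(1).\tag{8}$$

**Long words do not contribute.** Let $q$ and $w$ be as in Lemma C.3, and fix $t>1$. The truncated entry $M_{ij}\mathbf 1\{|M_{ij}|\le t\}$ is bounded and takes $q+1$ queries. By Lemma C.3, the truncated entries contribute $o(1)$ to $\alpha_w$. The remaining entries contribute at most
$$\frac{t^{-1/4}}{\sigma n^2}\sum_{i\ne j}|M_{ij}|^{5/4}|F_w(i,j)|\le\frac{t^{-1/4}(K')^{5/6}}{\sigma}\Big(n^{-2}\sum_{i\ne j}F_w(i,j)^6\Big)^{1/6}.$$
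The last factor has bounded expectation. Letting $n\to\infty$ and then $t\to\infty$ gives $\alpha_w=o(1)$. This covers every long $w$, and every $w\ne x$ if $q=o(n)$.

**The three remaining words.** Every pair satisfies $(M_{ij}-1)(A_{ij}+\sigma)=0$, that is,
$$M_{ij}A_{ij}=A_{ij}+\sigma-\sigma M_{ij}.$$
The averages of $A_{ij}$, $C_{ij}$ and $A_{ij}C_{ij}$ over all pairs are $o(1)$. For the last two, this is Lemma C.3 with $\psi_{ij}=1$. Also $\sum_{i\ne j}M_{ij}\le n\lambda_1(M)\le Kn^{3/2}$. Summing the identity, first as it stands and then multiplied by $C_{ij}$, we obtain
$$\alpha_x=1-n^{-2}\sum_{i\ne j}M_{ij}+o(1)\ge1-o(1),\qquad\alpha_s=-\sigma\alpha_{xx}+o(1).$$

Set $a=\max(\alpha_x,1)$ and $\tau=-\alpha_{xx}/a$. If $q=o(n)$, set $\tau=0$ instead. Since $z_\tau[\emptyset]=[x]-\tau[xx]+\sigma\tau[s]$, equation (8) becomes
$$\operatorname{tr}\big(NP(X,S)\big)=a\,\varphi\big(z_\tau P(x,s)\big)+o(1).\tag{9}$$

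**Choice of the test.** Outside an event of arbitrarily small probability, $\tau$ lies in a fixed compact interval. For each $\tau_0$ in this interval, the spectrum of $z_{\tau_0}$ is the support of its distribution. Hence there is a real polynomial $f$ such that $P=f(z_{\tau_0})^2$ satisfies
$$\varphi(P)=1,\qquad\varphi(z_{\tau_0}P)>\Lambda(\tau_0)-\varepsilon/2.$$
For this $P$, the inequality persists in a neighborhood of $\tau_0$. By compactness, finitely many polynomials $P$ serve the whole interval, and (9) holds for all of them simultaneously.

Take one that serves $\tau$. The matrix $P(X,S)$ is positive semidefinite, and its normalized trace is $1+o(1)$ by Lemma B.2. As $a\ge1$ and $\Lambda(\tau)\ge c_p>\varepsilon$,
$$\lambda_1(N)\operatorname{tr}P(X,S)\ge\operatorname{tr}\big(NP(X,S)\big)\ge\Lambda(\tau)-\varepsilon/2-o(1).$$
This gives the bound on $\lambda_1(M)$. The same argument applied to $-N$ and $-z_\tau$, with the same $\tau$, gives the bound on $\lambda_n(M)$. ∎

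## D Upper bounds

### D.1 The extreme eigenvalues of the constructions

Fix integers $m,k\ge2$ and reals $\tau,\eta$. With $W$ as in Appendix B.1, put
$$N=X-\tau C/\sqrt n+\sigma\tau S+\eta\,(W-\sigma A\circ W),\qquad M=I+\sigma\sqrt n\,N.\tag{10}$$
Then $M\in\mathcal M_G$. An entry of $W$ takes at most $\lceil n/m\rceil^2$ queries, and at most $2\lceil n/m\rceil$ if $k=2$.

Let $x_1,x_2,s,s'$ be free standard semicircular elements. Put $\theta=m^{-1/2}$ and $x=\theta x_1+\sqrt{1-\theta^2}\,x_2$. The model for $N$ is
$$z=y+\sigma\tau s-\sigma\eta s',\qquad\text{where }\ y=x-\tau(x^2-1)+\eta U_k(x_1).$$

**Proposition D.1.** *Suppose that $k\ge3$ or $\tau=0$. For every $\varepsilon>0$, with high probability all eigenvalues of $N$ lie in $[-\operatorname{top}(-z)-\varepsilon,\ \operatorname{top}(z)+\varepsilon]$.*

*Proof.* The matrix $C/\sqrt n$ is $X^2$ with its diagonal removed. By Hoeffding's inequality, $\max_i|(X^2)_{ii}-1|\to0$ in probability. We may therefore replace $C/\sqrt n$ by $X^2-I$ in $N$.

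**Passing to a limit.** Fix a nonprincipal ultrafilter on the positive integers. Consider bounded sequences $(f_n)$ with $f_n\in\mathcal H_n$ and $\deg f_n=O(\log^2n)$. Give them the inner product $\lim\langle f_n,f'_n\rangle$ along the ultrafilter. Dividing out null vectors and completing gives a Hilbert space $\mathcal H$.

The operators of Lemma B.1 change degrees by $O(1)$ and are uniformly bounded on these sequences. So they act on $\mathcal H$, where $\approx$ becomes equality.

Let $L_1$ and $L_2$ be the operators of the internal and non-internal edges. They satisfy $L_a^*L_b=\delta_{ab}I$, so Fact 2 provides a homomorphism with $\ell_a\mapsto L_a$. It sends $x$ to $X$. It also sends $U_k(x_1)$ to $W$, because the recurrence for $U_k$ and $L_1^*L_1=I$ give
$$U_k(L_1+L_1^*)=\sum_{a=0}^kL_1^{k-a}(L_1^*)^a.$$
Let $Y$ be the image of $y$. Then
$$N=Y+L+L^*,\qquad L=\sigma\tau L_\Gamma-\sigma\eta L_{\Gamma'},$$
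where $\Gamma$ is the family of all triangles and $\Gamma'$ is the family of internal $(k+1)$-cycles.

Put $t=\sigma\sqrt{\tau^2+\eta^2}$, and let $Q$ be the projection $I-L_1L_1^*-L_2L_2^*$. Either $\tau=0$ or the families $\Gamma,\Gamma'$ are disjoint. Hence parts 3 and 4 of Lemma B.1 give
$$\Pi\le Q,\qquad(Q-\Pi)L=L,\qquad L^*L\le t^2(I+\Pi).$$
The extra term $\Pi$ in the last inequality could in principle create outlying eigenvalues. The next step shows that it does not.

**The operator inequality.** Let $\omega>\operatorname{top}(y)$ and $g=\varphi((\omega-y)^{-1})$. The operator $Q$ is the image of the projection onto $[\emptyset]$, so $Q(\omega-Y)^{-1}Q=gQ$. Thus $\|(\omega-Y)^{-1/2}Q\|^2\le g$, which is equivalent to $g^{-1}Q\le\omega-Y$.

Expanding $Z^*Z\ge0$ for $Z=g^{-1/2}(Q-\Pi)-g^{1/2}L$ gives
$$L+L^*\le g^{-1}(Q-\Pi)+gL^*L\le\omega-Y+t^2g+(t^2g-g^{-1})\Pi.$$
So $N\le\omega+t^2g$ whenever $tg\le1$.

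Restricting to $tg\le1$ does not change the infimum in Fact 1. Indeed, $g$ decreases to $0$ as $\omega$ grows. As long as $tg>1$, the derivative of $\omega+t^2g$ is
$$1-t^2\varphi\big((\omega-y)^{-2}\big)\le1-t^2g^2<0.$$
Since $z-y$ is semicircular of variance $t^2$ and free from $y$, Fact 1 gives $N\le\operatorname{top}(z)$ on $\mathcal H$. The same argument gives $-N\le\operatorname{top}(-z)$.

**Returning to matrices.** Write $[-\operatorname{top}(-z),\operatorname{top}(z)]=[c-b,c+b]$. Since the ultrafilter was arbitrary, $N-c$ has norm at most $b+o(1)$ on the vectors of $\mathcal H_n$ of degree at most $\log^2n$.

The entries of $N$ have degree at most $k+1$. For $r=\lfloor\log^2n/(k+1)\rfloor$, it follows that
$$\mathbb E\operatorname{Tr}(N-c)^{2r}=\sum_j\big\|(N-c)^r|j,\emptyset\rangle\big\|^2\le n\,(b+o(1))^{2r}.$$
As $r/\log n\to\infty$, Markov's inequality completes the proof. ∎

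*Proof of Theorem 1.3(2).* Take $\eta=0$ and $k=3$, so that $M=M_\tau$ and $z=z_\tau$. Proposition D.1 bounds the extreme eigenvalues from the outside. By Lemma B.2, the moments of $X-\tau(X^2-I)+\sigma\tau S$ converge in probability to those of $z_\tau$. This matrix is within $o(1)$ of $N$ in norm. So with high probability $N$ has eigenvalues in every fixed neighborhood of each end of the spectrum of $z_\tau$. ∎

### D.2 Tightness of the two thresholds

It remains to prove Theorem 1.1(4) and the upper bound in Theorem 1.2. Given $\beta>0$, fix $m\ge2$ so large that $2\lceil n/m\rceil\le\beta n$ and $2n+\lceil n/m\rceil^2\le\beta n^2$ for all large $n$. We use the rule (10) with a small constant $\eta$.

**Beating $2$.** Take $\tau=0$. Then $z$ is the sum of $\theta x_1+\eta U_k(x_1)$ and a free semicircular element of variance $1-\theta^2+\sigma^2\eta^2$. Apply Fact 1 with $\omega=1+\theta^2>2\theta$. For small $|\eta|$,
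$$\operatorname{top}(z)\le1+\theta^2+(1-\theta^2+\sigma^2\eta^2)\,\varphi\Big(\big(1+\theta^2-\theta x_1-\eta U_k(x_1)\big)^{-1}\Big).$$
At $\eta=0$ the inverse is $R=\sum_j\theta^jU_j(x_1)$ by (1), so the right side equals $2$. Its derivative there is $(1-\theta^2)\varphi(R^2U_k(x_1))$.

Products of the $U_j$ are nonnegative combinations of the $U_j$, so $\varphi(R^2U_k(x_1))\ge\theta^k>0$. A small negative $\eta$ therefore gives $\operatorname{top}(z)<2$.

For $k=2$, Proposition D.1 yields the $\beta n$-query rule of Theorem 1.1(4). For $k=3$, the element $z$ is odd in $(x_1,x_2,s')$, so $\operatorname{top}(-z)=\operatorname{top}(z)<2$. This yields the $\beta n^2$-query rule of Theorem 1.2.

**Beating $c_p$.** Take $\tau=\tau_p$, let $\omega$ attain the infimum as in Lemma A.1, and put $R=(\omega-y_\tau)^{-1}$. As a function of $x\in[-2,2]$, $R^2$ is not a polynomial. Hence $\varphi(R^2U_k(x))\ne0$ for some $k\ge3$, and we fix such a $k$. For small $|\eta|$, Fact 1 gives
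$$\operatorname{top}(z)\le\omega+\sigma^2(\tau^2+\eta^2)\,\varphi\Big(\big(\omega-y_\tau-\eta U_k(x_1)\big)^{-1}\Big).$$
At $\eta=0$ the right side equals $c_p$. By (2), its derivative there is
$$\sigma^2\tau^2\varphi\big(R^2U_k(x_1)\big)=\sigma^2\tau^2\theta^k\varphi\big(R^2U_k(x)\big)\ne0.$$
A small $\eta$ of the appropriate sign gives $\operatorname{top}(z)<c_p$. Proposition D.1 then yields the $\beta n^2$-query rule of Theorem 1.1(4). ∎
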